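# The SVD Complexity of Poisson Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence guarantees for Poisson matrix completion can be improved when cost is counted in singular value decompositions (SVDs). The estimator of Cao and Xie maximizes the likelihood over the intersection of a nuclear norm ball and a box. Their accelerated algorithm reaches relative accuracy $\eta$ after $O(\eta^{-1/2})$ projections onto this intersection. For $d\times d$ matrices with rank parameter $r$, we show that $\Theta(\eta^{-1}\sqrt{d/r})$ SVDs are necessary and sufficient, whenever this number is at most $d^{1/3}$ and $d/r$ is large. Thus both acceleration and independence of the dimension are lost. Even for $r=1$ and constant accuracy, $\Omega(d^{1/3})$ SVDs are necessary. The lower bound covers every method that alternates arbitrary entrywise operations with arbitrary functions of singular values. We also show that alternating projection needs $\Theta(d/r)$ SVDs to halve the distance to the feasible set.

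## I. Introduction

Poisson matrix completion asks for a nearly low-rank intensity matrix, given counts at some of its entries. Cao and Xie [1], [2] estimate it by maximum likelihood under a nuclear norm bound and entrywise bounds. They obtain an optimization error of order $1/k^2$ after $k$ iterations, with no explicit dependence on the dimension [1, Theorem 4]. Each iteration, however, calls for an exact projection onto the intersection of the two constraints. They implement this step by an unanalyzed inner loop that computes one SVD per pass.

Splitting methods avoid the inner loop [3], [4], and guarantees for an intersection of sets can be expressed through its linear regularity constant [5], [6]. Alternating projection with spectral constraints is examined in [7], and a slow example for a particular nuclear norm algorithm appears in [8]. The general lower bounds for first-order methods [9]–[12] let an adversary design the objective or a linear constraint. They do not apply here, because the constraints are explicit and a single gradient of the likelihood reveals all the data. We know of no earlier lower bound for this problem that holds across SVD-based methods.

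In this paper, we prove such a bound and an upper bound that matches it. For $k\lesssim\min\{r,d^{1/3}\}$, the factor $1/k^2$ of [1] must be replaced by
$$\frac{d}{rk^2}+\sqrt{\frac{d}{rk^2}}$$
when $k$ counts SVDs. The lower bound is the main contribution. The upper bound combines known tools: a quadratic penalty [13], an accelerated gradient scheme [14], and linear regularity.

Our construction borrows from graph isomorphism. Its index set is a variant of the parity gadgets of Cai, Fürer and Immerman [15], arranged in a chain as by Fürer [16]. Lichter, Ponomarenko and Schweitzer [17] showed that such chains slow down a refinement process that alternates entrywise and algebraic closure. Related closures are used to reduce semidefinite programs [18], and the idea of revealing one coordinate per step is classical [9]. Two ingredients are new: a dual certificate that converts slow refinement into excess nuclear norm, and a low-rank kernel that uses the box to make this excess expensive to remove.

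Section II defines the problem and the class of methods. Section III states the bounds, Section IV treats algorithms, and Section V gives the hard example. Proofs are in the appendices.

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and measure distances in Frobenius norm. The all-ones matrix is $J$, the indicator matrix of a set $E$ of entries is $\mathbf 1_E$, and $\circ$ and $\otimes$ are the entrywise and Kronecker products. Projection onto $\Gamma$ is $\Pi_\Gamma$. The letters $c,C$ denote positive absolute constants.

## II. Formulation

Fix $0<\beta<\alpha$ and $1\le r\le d$, and put $\tau=\alpha\sqrt r\,d$. The feasible set of [1] is $\mathcal S=\Gamma_1\cap\Gamma_2$, where
$$\Gamma_1=\{X\in\mathbb R^{d\times d}:\|X\|_*\le\tau\},\qquad \Gamma_2=[\beta,\alpha]^{d\times d}.$$
Given counts $Y_{ij}$ on a set $\Omega$, the estimator minimizes over $\mathcal S$ the function
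$$f(X)=\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij}\log X_{ij}).$$
The starting point $M_0$ equals $Y$ on $\Omega$ and $(\alpha+\beta)/2$ elsewhere. We assume that the counts lie in $[\beta,\alpha]$. Then $M_0\in\Gamma_2$, and $\nabla f$ is Lipschitz on $\Gamma_2$ with the constant $L=\alpha/\beta^2$ used in [1].

Let $\widehat M$ be the minimizer nearest to $M_0$, and let $D=\|M_0-\widehat M\|_F$. The bound of [1] after $k$ exact projections onto $\mathcal S$ is
$$f(M_k)-f(\widehat M)\le 2LD^2/(k+1)^2. \tag{1}$$

A **$k$-SVD method** keeps a list of matrices, initially $J$, $\mathbf 1_\Omega$ and $Y$ (set to zero off $\Omega$). It appends matrices by steps of two kinds, and finally outputs a member of the list.

- An *entrywise step* forms the matrix with entries $\phi(X^1_{ij},\dots,X^m_{ij})$, where $X^1,\dots,X^m$ is the list and $\phi$ is any function. Any number of these steps is allowed.
- A *spectral step* takes a listed matrix with SVD $\sum_{\sigma_i>0}\sigma_iu_iv_i^T$ and forms $\sum_{\sigma_i>0}\psi(\sigma_i)u_iv_i^T$, where $\psi$ is any function. At most $k$ of these steps are allowed.

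The functions $\phi,\psi$ may be chosen with full knowledge of the instance, so step sizes, momentum, line searches and restarts cost nothing. Linear combinations, $\nabla f$, the proximal map of $f$ and $\Pi_{\Gamma_2}$ are entrywise. Singular value thresholding and $\Pi_{\Gamma_1}$ are spectral. The class therefore contains the algorithms of [1] with their proposed inner loop, as well as Dykstra's method, ADMM, and the splittings of [3], [4].

## III. Performance Bounds

**Theorem 1 (Upper bound).** For $k\ge2$, Algorithm 1 below is a $k$-SVD method whose output $X\in\mathcal S$ satisfies
$$f(X)-f(\widehat M)\le 7LD^2\left(\frac{d}{rk^2}+\sqrt{\frac{d}{rk^2}}\right).$$

The proof penalizes the distance to $\Gamma_1$ and then restores feasibility by shrinking toward $\beta J$. Shrinking moves a point by at most $\sqrt{d/r}$ times its distance to $\Gamma_1$.

**Theorem 2 (Lower bound).** There are absolute constants $c_0,c_1>0$ with the following property. Let $1\le r\le c_0d$ and $1\le k\le c_0d^{1/3}$. Let $\beta\ge d^4$ be an integer and $\alpha=3\beta$. Then there are a set $\Omega$, missing fewer than $d$ entries, and integer counts in $[\beta,\alpha]$, such that $D>0$ and
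$$f(X)-f(\widehat M)\ge c_1LD^2\left(\frac{d}{(r+k)k^2}+\sqrt{\frac{d}{(r+k)k^2}}\right)$$
for every output $X\in\mathcal S$ of a $k$-SVD method. The same holds for outputs $X\in\Gamma_2$ with $\|X\|_*\le\tau+d$.

The proof has three parts. First, we arrange the missing entries along a cycle of length about $2k$, so that a completion of small nuclear norm must carry a sign pattern all the way around. Second, we show that each SVD advances this pattern by at most one link in each direction. Finally, we show that the nuclear norm lost at a broken link can be recovered only along a direction of small Frobenius norm, which forces a large change in the observed entries.

**Remark 1.** Let $k^*(\eta)$ be the number of SVDs needed to guarantee a feasible output with error at most $\eta LD^2$, where $0<\eta\le1$. For large $d$ and $r\le cd$, the two theorems give
$$c\min\Big\{\eta^{-1}\sqrt{d/r},\ d^{1/3}\Big\}\le k^*(\eta)\le 15\,\eta^{-1}\sqrt{d/r}.$$
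For example, with $r=\sqrt d$ and $\eta\ge d^{-1/12}$, the answer is $\Theta(d^{1/4}/\eta)$. In contrast, (1) asks for only $O(\eta^{-1/2})$ projections.

**Remark 2.** Even approximate projection is expensive. Suppose a $k$-SVD method returns $X\in\mathcal S$ with $\|X-M_0\|_F\le\gamma\operatorname{dist}(M_0,\mathcal S)$. Since $\nabla f(M_0)=0$, its error is at most $L\gamma^2D^2/2$. On the instance of Theorem 2, this forces $\gamma\ge ck^{-1}\sqrt{d/(r+k)}$.

**Remark 3.** For bounded $r$ and constant $\eta$, we leave a gap between $d^{1/3}$ and $d^{1/2}$. The model excludes random initialization, tie-breaking between equal singular values, and general linear solves in $d^2$ variables. Like (1), our bounds concern optimization for worst-case data, and the hard instance has high counts. They do not limit statistical accuracy under random sampling, where a single SVD can already be minimax optimal [19].

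## IV. Algorithms

Put $\kappa=\sqrt{d/r}$, $\mu=L\kappa k$ and $\Lambda=L+\mu$, and define
$$F(X)=f(X)-f(M_0)+\tfrac\mu2\operatorname{dist}(X,\Gamma_1)^2.$$
This function is convex on $\Gamma_2$. Its gradient $\nabla f(X)+\mu(X-\Pi_{\Gamma_1}X)$ is $\Lambda$-Lipschitz there and costs one SVD.

**Algorithm 1** (Penalize, then shrink).

1. Set $X_0=V_0=M_0$.
2. For $j=1,\dots,k-1$, with $a_j=2/(j+1)$, compute
$$\begin{aligned}Z_j&=(1-a_j)X_{j-1}+a_jV_{j-1},\\ V_j&=\Pi_{\Gamma_2}\big(V_{j-1}-\tfrac{j}{2\Lambda}\nabla F(Z_j)\big),\\ X_j&=(1-a_j)X_{j-1}+a_jV_j.\end{aligned}$$
3. Let $e=(\|X_{k-1}\|_*-\tau)_+$ and $t=e/(e+\tau-\beta d)$. Return $(1-t)X_{k-1}+t\beta J$.

The inner loop of [1, Algorithm 3] is alternating projection. Its worst-case cost is of order $\kappa^2$ rather than $\kappa$.

**Theorem 3.** Let $U_0\in\Gamma_2$ and $U_j=\Pi_{\Gamma_2}\Pi_{\Gamma_1}U_{j-1}$. Then
$$\operatorname{dist}(U_j,\mathcal S)^2\le(1-r/d)^j\operatorname{dist}(U_0,\mathcal S)^2.$$
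If $\alpha=3\beta$ and $r\le c_0d$, there is $U_0\in\Gamma_2\setminus\mathcal S$ with $\operatorname{dist}(U_j,\mathcal S)\ge\frac12\operatorname{dist}(U_0,\mathcal S)$ for all $j\le cd/r$.

## V. The Hard Example

We now construct the instance of Theorem 2. Dividing $X,Y,\alpha,\beta$ by $\beta$ divides both $f(X)-f(\widehat M)$ and $LD^2$ by $\beta$. We therefore work with the box $[1,3]$, the radius $\tau=3\sqrt r\,d$, and counts that are multiples of $1/\beta$. Set
$$T=2k+6,\qquad n=\Big\lfloor\frac d{48T}\Big\rfloor,\qquad \varepsilon=n^{-3},\qquad \lambda=\varepsilon\sqrt{\frac{nT}{r+T}}.$$
For sufficiently small $c_0$,
$$T\le10^{-5}\sqrt n,\qquad d/\beta\le\varepsilon\le\lambda\le\varepsilon\sqrt n. \tag{2}$$

**The cycle.** Call the elements of $\mathbb Z_T$ *nodes*. A *cell* is a singleton $\{s\}$ or a pair $\{s,s+1\}$; the pair is called *link $s$*. Let
$$\mathcal I=\{(\sigma,\xi):\sigma\text{ a cell},\ \xi\in\{\pm1\}^\sigma\},\qquad|\mathcal I|=6T.$$
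At the entry with row $(\sigma,\xi)$ and column $(\sigma',\xi')$, write $\chi_s=\xi_s\xi'_s$ for $s\in\sigma\cap\sigma'$.

For $\rho\subseteq\sigma$, let $e_{\sigma,\rho}\in\mathbb R^{\mathcal I}$ equal $2^{-|\sigma|/2}\prod_{s\in\rho}\xi_s$ on the cell $\sigma$ and zero elsewhere. These vectors form an orthonormal basis. Abbreviate
$$p_s=e_{\{s-1,s\},\{s\}},\qquad q_s=e_{\{s,s+1\},\{s\}},\qquad z_s=e_{\{s\},\{s\}},$$
and define
$$P=\frac1{\sqrt2}\sum_s\big[(p_s+q_s)z_s^T+z_s(p_s+q_s)^T\big],\qquad B=nP+\sum_s(p_sp_s^T-q_sq_s^T).$$
The matrix $P$ equals $\chi_s/4$ on blocks joining $\{s\}$ to a link containing $s$, and is zero elsewhere. On the diagonal block of link $s$, we have $B=(\chi_{s+1}-\chi_s)/4$.

Let $E_s$ be the eight entries of that diagonal block where $\chi_s\ne\chi_{s+1}$, so that $B=-\chi_s/2$ on $E_s$. Put $E=\bigcup_{s\ne0}E_s$, and let $B_0$ be $B$ with its entries in $E$ set to zero. Let $A'$ be the indicator of the entries outside $E$ whose two cells are equal or adjacent links, and set
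$$A=4P+A'.$$
The entries of $A$ lie in $\{0,\pm1\}$, each row has at most 16 nonzero entries, and the support of $A$ contains that of $B_0$.

**The kernel.** On $\mathbb Z_n$, let
$$K_{\ell\ell'}=\tfrac13\big(1+2\cos(2\pi(\ell-\ell')/n)\big),\qquad Q=\tfrac3nK.$$
Then $Q$ is an orthogonal projection of rank 3 whose range contains the constants. The diagonal entries of $K$ equal 1, and the others have absolute value at most $1-n^{-2}$.

**The reference matrix.** Identify $6Tn\le d/8$ of the $d$ indices with $\mathcal I\times\mathbb Z_n$. Call these the *core* and the others *spare*. Matrices on the core are extended by zero.

Choose a power of two $h\in[2304r,4608r)$. On the spare indices, let $\Phi$ be a Hadamard matrix of order $h$ with each entry repeated in a square block of side $\lfloor d/(2h)\rfloor$, padded with zeros. It has rank $h$, and $\|\Phi\|_*\ge\sqrt h\,d/4\ge4\tau$. Define
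$$X^*=2J+\theta\Phi-(A+\varepsilon B_0)\otimes K+\varepsilon B\otimes I. \tag{3}$$
By Lemma 3, we can choose $\theta\in[0,\frac12]$ so that $X^*\in\Gamma_2$ and $\|X^*\|_*=\tau$. Write
$$X^*=H+\varepsilon B\otimes(I-Q)+\varepsilon(B-B_0)\otimes Q, \tag{4}$$
where $H=2J+\theta\Phi-(A+\varepsilon B_0)\otimes K+\varepsilon B_0\otimes Q$.

Let $G$ be $H$ with its nonzero singular values replaced by 1. Let $W$ be $G$ with its core-by-core block set to zero. Since $\operatorname{rank}H\le1+h+18T$,
$$\|W\|_F\le C\sqrt{r+T}. \tag{5}$$

**The data.** The missing entries are $((i,\ell),(j,\ell))$ with $(i,j)\in E$ and $\ell\in\mathbb Z_n$. There are $8(T-1)n<d$ of them. At every other entry, $Y$ is $X^*\circ(J+\lambda W)$ rounded to the nearest multiple of $1/\beta$, with ties rounded up. These counts lie in $[1,3]$, because $|W_{ij}|\le1$, $\lambda\le\frac15$, and $X^*_{ij}\in[\frac32,\frac52]$ wherever $W_{ij}\ne0$.

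## Appendix A: Spectral and Entrywise Steps

The *flip* at node $s$ negates $\xi_s$ in every core index whose cell contains $s$. The *rotation* sends $\ell$ to $\ell+1$. Both fix the spare indices. A matrix is *invariant* if it is unchanged when any of these permutations is applied to its rows and columns simultaneously.

Spectral steps commute with $X\mapsto OXO'$ for orthogonal $O,O'$, and entrywise steps commute with permutations. Hence both preserve invariance. In particular, $X^*$, $H$, $G$, $W$, $\mathbf 1_\Omega$ and $Y$ are invariant.

**Lemma 1.** On the instance of Section V, every output of a $k$-SVD method is invariant. It is also constant on the missing entries that come from $E_{k+3}$.

*Proof.* Fix cells $\sigma,\sigma'$ and positions $\ell,\ell'$. The corresponding block of an invariant matrix $X$ has the form
$$\sum_{\rho\subseteq\sigma\cap\sigma'}c_\rho\prod_{s\in\rho}\chi_s.$$
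The term indexed by $\rho$ is a multiple of $e_{\sigma,\rho}e_{\sigma',\rho}^T$. Call node $s$ *closed* in $X$ if $c_{\{s\}}=0$ in all blocks with $|\sigma|=|\sigma'|$.

For $m=1,2$, let $O_m$ negate the spaces $e_{\sigma,\{s\}}\otimes\mathbb R^n$ with $s\in\sigma$ and $|\sigma|=m$, and fix their orthogonal complement. For invariant $X$, node $s$ is closed exactly when $O_1XO_2=X$. Therefore a spectral step keeps closed nodes closed.

Next, suppose $s-1$, $s$ and $s+1$ are closed in every listed matrix. Consider a block with $|\sigma|=|\sigma'|$ and $s\in\sigma\cap\sigma'$. If $\sigma\cap\sigma'=\{s\}$, every listed matrix is constant on it. Otherwise $\sigma=\sigma'=\{s,s\pm1\}$, and every listed matrix depends there only on $\chi_s\chi_{s\pm1}$. Both properties survive any number of entrywise steps, so $s$ remains closed.

The initial matrices have the nodes $2,\dots,T-1$ closed. Indeed, on blocks with $|\sigma|=|\sigma'|$ they depend on the signs only through products $\chi_s\chi_{s+1}$, except when both cells are link 0. A $k$-SVD method has at most $k+1$ runs of entrywise steps, and each run opens at most one node at each end of the closed arc. Since $T=2k+6$, the nodes $k+3$ and $k+4$ remain closed. On link $k+3$, the output thus depends on the signs only through $\chi_{k+3}\chi_{k+4}$, which equals $-1$ throughout $E_{k+3}$. ∎

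## Appendix B: Proofs

**Lemma 2.** Let $U\in\mathbb R^{\mathcal I\times\mathcal I}$ be invariant under flips, with $A\circ U\ge0$ entrywise, and let $u=\max_E|U_{ij}|$. There is a matrix $Z$ with
$$\|Z\|\le1,\qquad\langle Z,B\rangle\ge\|B\|_*-T/n,\qquad\langle Z,U\rangle\ge u/4.$$

*Proof.* Choose $t\in\{1,\dots,T-1\}$ such that the maximum is attained on $E_t$. For signs $a,b$, let
$$N=\sum_{s=1}^t(p_s-q_s)(p_s-q_s)^T,\qquad Z=P+\frac a8N+\frac18\Big(\frac12A'+\frac b4\mathbf 1_{E_t}\Big).$$
The three summands of $Z$ are symmetric and act on mutually orthogonal subspaces. These are spanned, respectively, by the vectors $p_s+q_s$ and $z_s$, by the vectors $p_s-q_s$, and by the vectors $e_{\sigma,\rho}$ with $|\rho|\ne1$. Their norms are $1$, $\frac14$, and, by row sums, at most $(6+\frac12)/8$. Hence $\|Z\|\le1$.

In the basis $p_s,q_s,z_s$, the nonzero blocks of $B$ are
$$\begin{pmatrix}1&0&n/\sqrt2\\0&-1&n/\sqrt2\\ n/\sqrt2&n/\sqrt2&0\end{pmatrix},$$
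with eigenvalues $0,\pm\sqrt{n^2+1}$. Thus $\|B\|_*\le2Tn+T/n$. Since $(p_s-q_s)^TB(p_s-q_s)=0$, we have $\langle Z,B\rangle=\langle P,B\rangle=2Tn$.

The entries of $N$ have absolute value at most $\frac12$ and vanish outside $E\cup\operatorname{supp}A'$. On $E_s$ with $1\le s<t$, they equal $(\chi_s+\chi_{s+1})/4=0$. They also vanish on $E_s$ for $t<s\le T-1$, and they equal $\chi_t/4$ on $E_t$. Consequently $A\circ Z\ge0$. Off the support of $A$, the matrix $Z$ vanishes except on $E_t$, where it equals $(a\chi_t+b)/32$.

By invariance, $U$ takes one value $U_\pm$ on the four entries of $E_t$ with $\chi_t=\pm1$. Therefore
$$\langle Z,U\rangle\ge\tfrac18\big[(a+b)U_++(b-a)U_-\big].$$
The best choice of $a,b$ gives $u/4$. ∎

**Lemma 3.** The matrix (3) lies in $[1,3]^{d\times d}$ for all $\theta\in[0,\frac12]$, and it has nuclear norm $\tau$ for some such $\theta$. At core entries with $\ell=\ell'$ and $A_{ij}\ne0$, it equals $2-A_{ij}$.

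*Proof.* For $\ell=\ell'$, the core entries are $2-A_{ij}+\varepsilon(B-B_0)_{ij}$. The last term is $\pm\varepsilon/2$ on $E$, where $A$ vanishes, and is zero elsewhere. For $\ell\ne\ell'$, the entries differ from 2 by at most $(1+\varepsilon n)(1-n^{-2})\le1$. Outside the core block, they differ from 2 by at most $\theta$.

With $m=|\mathcal I|$, we have $\|A+\varepsilon B_0\|_*\le\sqrt m\,\|A+\varepsilon B_0\|_F\le5m$, $\varepsilon\|B\|_*\le m$ and $\|K\|_*=n$. At $\theta=0$, the nuclear norm of (3) is therefore at most $2d+6mn<3d\le\tau$. At $\theta=\frac12$, it is at least $2\tau-\tau$. Continuity gives the required $\theta$. ∎

For an invariant $X\in\Gamma_2$, put $\Delta=X-X^*$. Let $U_{ij}=\Delta_{(i,\ell),(j,\ell)}$, which does not depend on $\ell$, and define
$$u=\max_E|U_{ij}|,\qquad v=\|\mathbf 1_\Omega\circ\Delta\|_F.$$

**Lemma 4.** If $X\in\Gamma_2$ is invariant and $\|X\|_*\le\tau+\varepsilon$, then
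$$nu/8\le-\langle W,\Delta\rangle+9\sqrt T\,v+14\varepsilon T. \tag{6}$$

*Proof.* By Lemma 3, at positions $\ell=\ell'$ the matrix $X^*$ is at the bottom of the box where $A=1$ and at the top where $A=-1$. Hence $A\circ U\ge0$. Take $Z$ from Lemma 2.

Both $H$ and $H^T$ annihilate $\mathbb R^{\mathcal I}\otimes\ker Q$, and so do $G$ and $G^T$. Thus $\widetilde G=G+Z\otimes(I-Q)$ has norm at most 1. Since $\|B-B_0\|_*\le2T$, the last term of (4) has nuclear norm at most $6\varepsilon T$. It follows that
$$\begin{aligned}\tau&\le\|H\|_*+\varepsilon(n-3)\|B\|_*+6\varepsilon T,\\ \langle\widetilde G,X^*\rangle&\ge\|H\|_*+\varepsilon(n-3)\|B\|_*-7\varepsilon T.\end{aligned}$$
As $\langle\widetilde G,X\rangle\le\tau+\varepsilon$, we obtain $\langle\widetilde G,\Delta\rangle\le14\varepsilon T$.

Now write $\widetilde G=W+Z\otimes I+G'$, where $G'=G-W-Z\otimes Q$. The row and column spaces of $G'$ lie in $\mathbb R^{\mathcal I}\otimes\operatorname{range}Q$, which has dimension $18T$. Since $\|G'\|\le2$, we get $\|G'\|_F\le9\sqrt T$.

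The observed part of $\Delta$ thus contributes at most $9\sqrt T\,v$ to $|\langle G',\Delta\rangle|$. The missing part is $(\mathbf 1_E\circ U)\otimes I$, and its contribution is
$$|\langle G',(\mathbf 1_E\circ U)\otimes Q\rangle|\le9\sqrt T\cdot\sqrt{24T}\,u\le45Tu\le nu/8.$$
Finally, $\langle Z\otimes I,\Delta\rangle=n\langle Z,U\rangle\ge nu/4$. Combining these estimates gives (6). ∎

**Lemma 5.** For general $\alpha,\beta$, step 3 of Algorithm 1 maps any $X\in\Gamma_2$ to a point $X'\in\mathcal S$ with $\|X-X'\|_F\le\kappa\operatorname{dist}(X,\Gamma_1)$.

*Proof.* Convexity gives $X'\in\Gamma_2$ and $\|X'\|_*\le(1-t)(\tau+e)+t\beta d=\tau$. Also $e\le\sqrt d\operatorname{dist}(X,\Gamma_1)$, and
$$\|X-X'\|_F\le t(\alpha-\beta)d\le\frac{e(\alpha-\beta)}{\alpha\sqrt r-\beta}\le\frac e{\sqrt r}.\qquad∎$$

*Proof of Theorem 1.* Let $g=f-f(M_0)$ and $x=\kappa/k$. Smoothness and convexity give
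$$F(X_j)\le(1-a_j)F(X_{j-1})+a_j\Big[F(Z_j)+\langle\nabla F(Z_j),V_j-Z_j\rangle+\tfrac\Lambda j\|V_j-V_{j-1}\|_F^2\Big].$$
The point $V_j$ minimizes the bracket over $\Gamma_2$, so the bracket is at most
$$F(\widehat M)+\tfrac\Lambda j\big(\|\widehat M-V_{j-1}\|_F^2-\|\widehat M-V_j\|_F^2\big).$$
Subtract $F(\widehat M)=g(\widehat M)$, multiply by $j(j+1)$, and sum. Since $\Lambda\le\frac32\mu$, this yields
$$F(X_{k-1})\le g(\widehat M)+\frac{2\Lambda D^2}{k(k-1)}\le g(\widehat M)+6xLD^2.$$

Each scalar summand of $g$ vanishes at $Y_{ij}$ together with its derivative, and has second derivative in $[0,L]$. Hence $\|\nabla g\|_F^2\le2Lg$ on $\Gamma_2$, and $g(\widehat M)\le LD^2/2$.

Let $\delta=\operatorname{dist}(X_{k-1},\Gamma_1)$. By smoothness, Lemma 5 and the Cauchy–Schwarz inequality, the output $X$ satisfies
$$g(X)\le\Big(\sqrt{g(X_{k-1})}+\sqrt{L/2}\,\kappa\delta\Big)^2\le\Big(1+\frac{L\kappa^2}\mu\Big)F(X_{k-1})=(1+x)F(X_{k-1}).$$
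Therefore $g(X)-g(\widehat M)\le7(x+x^2)LD^2$. The loop uses $k-1$ SVDs and the last step uses one. ∎

*Proof of Theorem 2.* We use the instance and units of Section V. In these units, the permitted excess of nuclear norm is $d/\beta\le\varepsilon$. Put $R=\varepsilon\sqrt{nT}$.

On $\Omega$, we have $\nabla f(X^*)_{ij}=1-Y_{ij}/X^*_{ij}$. Thus $\nabla f(X^*)$ equals $-\lambda W$ up to a rounding error that is supported on $\Omega$ and has Frobenius norm at most $d/\beta\le\lambda$. Each summand of $f$ has second derivative at least $\frac19$ on $[1,3]$. For any $X$ as in Lemma 4, it follows that
$$f(X)-f(X^*)\ge-\lambda\langle W,\Delta\rangle-\lambda v+v^2/18. \tag{7}$$
Insert (6) and use $10\lambda\sqrt T\,v\le v^2/36+900\lambda^2T$. By (2), $14\varepsilon T+900\lambda T\le n\varepsilon/32$, so
$$f(X)-f(X^*)\ge\frac{\lambda n}8\Big(u-\frac\varepsilon4\Big)+\frac{v^2}{36}. \tag{8}$$

We first bound $D$. Averaging a minimizer over the group generated by the flips and the rotation gives an invariant minimizer. For it, the left sides of (7) and (8) are nonpositive. Then (8) gives $u\le\varepsilon/4$, while (5) and (7) give $v\le18\lambda(\|W\|_F+1)\le CR$. Its distance from $X^*$ is thus at most $v+u\sqrt{8Tn}\le CR$. Moreover,
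$$\|M_0-X^*\|_F\le3\lambda\|W\|_F+\lambda+\varepsilon\sqrt{2Tn}\le CR.$$
Hence $D\le CR$.

Now let $X$ be an output as in the theorem. By Lemma 1, it is constant on a set of missing entries where $X^*$ takes both values $2\pm\varepsilon/2$. Therefore $u\ge\varepsilon/2$. From (6),
$$n\varepsilon/32\le(\|W\|_F+9\sqrt T)\,v\le C\sqrt{r+T}\,v.$$
Since $f(\widehat M)\le f(X^*)$, inequality (8) gives
$$f(X)-f(\widehat M)\ge\frac{\lambda n\varepsilon}{32}+\frac{cn^2\varepsilon^2}{r+T}\ge cR^2(y+y^2),\qquad y^2=\frac n{T(r+T)}.$$
Here $y^2\ge cd/((r+k)k^2)$, and $R^2\ge cLD^2$ because $L=3$ in these units. This is the claimed bound.

The last display is strictly positive, and $M_0$ is obtained by one entrywise step. So $M_0$ is not a minimizer over $\mathcal S$, and $D>0$. ∎

*Proof of Theorem 3.* For $X\in\mathcal S$, the projection inequality gives
$$\|U_j-X\|_F^2\le\|U_{j-1}-X\|_F^2-\operatorname{dist}(U_{j-1},\Gamma_1)^2.$$
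Taking $X=\Pi_{\mathcal S}U_{j-1}$ and applying Lemma 5 proves the first claim.

For the second claim, scale the box to $[1,3]$. Use $\mathbb Z_n$ alone as the core, now with $n=\lfloor d/8\rfloor$ and $\varepsilon=n^{-2}$. Let $I$ be the identity on the core, take $K,Q,\Phi$ as in Section V, and set
$$H=2J+\theta\Phi-(1+\varepsilon)K+\varepsilon Q,\qquad U_0=H+\varepsilon(I-Q).$$
At $\theta=0$ we have $\|H\|_*<3d$, so as in Lemma 3 some $\theta\in[0,\frac12]$ gives $\|H\|_*=\tau$. Then $U_0\in\Gamma_2$, its core diagonal equals 1, and $\operatorname{dist}(U_0,\Gamma_1)\le\varepsilon\sqrt n$.

Let $G$ be $H$ with its nonzero singular values replaced by 1, so that $\|G+I-Q\|\le1$. For $X\in\mathcal S$ and $\Delta=X-U_0$, we have $\langle I,\Delta\rangle\ge0$, and therefore
$$\tau\ge\langle G+I-Q,X\rangle\ge\tau+\varepsilon(n-3)+\langle G-Q,\Delta\rangle.$$
Since $\|G-Q\|_F\le C\sqrt r$, it follows that $\operatorname{dist}(U_0,\mathcal S)\ge c\varepsilon n/\sqrt r$.

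Finally, the projection inequality for $\Gamma_2$ gives
$$\|U_j-U_{j-1}\|_F^2\le\operatorname{dist}(U_{j-1},\Gamma_1)^2-\operatorname{dist}(U_j,\Gamma_1)^2.$$
Summing and applying the Cauchy–Schwarz inequality yields $\|U_j-U_0\|_F\le\varepsilon\sqrt{jn}$. For $j\le cd/r$, this is at most half of $\operatorname{dist}(U_0,\mathcal S)$. ∎
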